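# Optimal teachers for quantum learning machines in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal learning machine identifies the state of a $d$-level system by comparing it with $n$ copies of each of two unknown templates. For pure templates of fixed overlap, Fanizza, Mari and Giovannetti found an excess error of order $1/n$, independent of $d$. We determine how much is gained in high dimension when the copies are replaced by an arbitrary $D$-dimensional state, prepared by a teacher who knows the templates and shares a reference frame with the machine. For any fixed templates with Haar-random orientation and any fixed $k$, a memory with $D=o(d^{k+1})$ does no better, as $d\to\infty$, than $k$ qudits and an invariant ancilla prepared without a shared frame. For two pure templates we compute the limit exactly: with $2n$ qudits the excess error is of order $1/n^2$, with an explicit constant. For mixed templates spanning $r$ dimensions, a small excess error $\varepsilon$ costs $\Theta(r^2\varepsilon^{-1/2}\log d)$ qubits in the worst case, provided $d\ge(r/\varepsilon)^4$. If two independent Haar-random pure templates are described by two separate teachers, copies are exactly optimal as $d\to\infty$. It follows that reflecting about a pure state with fixed small error $\varepsilon$ takes a program of $\Theta(\varepsilon^{-1}\log d)$ qubits for large $d$.

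## I. Introduction

In quantum state discrimination an agent receives a system and has to decide which of several template states it is in. When the templates are known, the best measurement is given by the theory of Helstrom [1]. In the learning version of the problem the templates are specified by an auxiliary quantum system, and one fixed machine must work for all of them [2], [3]. The auxiliary system usually consists of copies of the templates. Optimal machines of this kind are known for pure qudits [4] and for mixed qubits [5].

Fanizza, Mari and Giovannetti [6] solved the case of two pure templates with known overlap and unknown orientation. Their motivation was a source of training data that has no reference frame in common with the machine. They showed that with $n$ copies of each template the error exceeds the Helstrom value by a term of order $1/n$, and that it is the same in every dimension $d$.

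Their measurement is optimal, so any improvement must come from better training data. We therefore introduce a teacher who knows the templates, shares a frame with the machine, and may prepare any state of the training register. For qubits such a teacher can write down the Helstrom axis in binary, and the excess error becomes exponentially small in $n$. We ask what the teacher can do when $d$ is large.

Lower bounds on the size of arbitrary quantum programs are known for universal measurements [7] and universal gates [8], [9]. For reflections about a pure state there is a bound resting on two conjectures [10]. These bounds are at least linear in $d$ wherever they are informative. In our problem $O(\log d)$ qubits suffice at any fixed error, so a different method is needed. The dimension-independent optimality results that we know assume a form for the resource: copies of a state [6], [10], [11], or calls to an isometry [12]. Recent work has also separated coherent from measurement-based processing of copies [13], and has bounded the memory needed for exact heralded retrieval of measurements [14].

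Here we assume nothing about the program except its dimension. For fixed templates and $d\to\infty$, we find that the optimal error is a step function of $\log D/\log d$, which can drop only at the integers. The height of each step is given by a problem in which no frame is shared. For pure templates, the $1/n$ law of Ref. [6] then improves to $1/n^2$ and no further. For independent random templates it does not improve at all if each training register is prepared from knowledge of its own template alone.

Sec. II defines the model. Sec. III derives the general bound and applies it to three scenarios. Sec. IV treats programmable reflections, and Sec. V concludes. The longer estimates are proved in the Appendix.

## II. The model

Fix finitely many positive operators $\sigma_y$ on $\mathbb C^r$ with $\sum_y\operatorname{Tr}\sigma_y=1$, and let $W:\mathbb C^r\to\mathbb C^d$ be a Haar-random isometry. With probability $\operatorname{Tr}\sigma_y$, the test system $X$ is prepared in the state $W\sigma_yW^\dagger/\operatorname{Tr}\sigma_y$. The operators $\sigma_y$ are public, while $W$ is known only to the teacher. We write $P_H$ for the minimum error in guessing $y$ when $W$ is known.

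The teacher prepares a state $\pi(W)$ of a memory $M$ of dimension $D$, where $\pi$ is any measurable map. The machine applies a fixed POVM $\{\Pi_y\}$ to $XM$. The average error is

$$
P_{err}=\mathbb E\operatorname{Tr}[\pi(W)H(W)],\qquad 
H(G)=\sum_y\operatorname{Tr}_X\!\big[(G\sigma_yG^\dagger\otimes 1)(1-\Pi_y)\big]. \tag{1}
$$

Its infimum over teachers and machines is denoted $P_{min}(d,D)$. Shared randomness cannot lower it, since (1) is an average.

The operator $H(G)$ is defined for every $d\times r$ matrix $G$. If $g\in\mathbb C^d\otimes\mathbb C^r$ is the vector of entries of $G$, then

$$
H(G)=\langle g|K|g\rangle,\qquad K=\sum_y(1-\Pi_y)\otimes\sigma_y^T,\qquad 0\le K\le 1 . \tag{2}
$$

We compare general teachers with the *frame-free programs of degree $k$*,

$$
(W^{\otimes k}\otimes 1)|\chi\rangle , \tag{3}
$$

where $\chi$ is a fixed unit vector of $(\mathbb C^r)^{\otimes k}$ and a finite ancilla. Purified copies of the templates are of this form. Let $e_k$ be the infimum of the error over such programs and over all machines, in the case $d=r$. It is non-increasing in $k$, because a system can be discarded.

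This error is available in every dimension, by an embedding argument of the kind used in Refs. [6], [12]. For $d=r$, averaging the POVM makes it commute with every $U^{\otimes(k+1)}\otimes1$ and leaves the mean error unchanged. By Schur–Weyl duality, the averaged POVM is the image of a POVM in $\mathbb C[S_{k+1}]\otimes\mathrm{End}(\text{ancilla})$. We represent the latter on $d$-level systems. Since $W^{\otimes(k+1)}$ intertwines the permutations, the outcome probabilities are unchanged, for every $W$. The vectors (3) span at most $(rd)^k$ dimensions, so

$$
P_{min}(d,D)\le e_k\qquad\text{for } D\ge(rd)^k . \tag{4}
$$

We will prove a converse to (4) and then study the following cases:

- i) two pure templates with assigned overlap;
- ii) mixed templates spanning $r$ dimensions;
- iii) two independent Haar-random pure templates, each known to a different teacher.

## III. Derivation

The converse rests on three estimates. Throughout, a *polynomial of degree $p$* is an $M$-valued homogeneous polynomial in the entries of its argument, with no complex conjugates.

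First, unnormalized polynomial programs do no better than frame-free ones. For every $d\ge r$, every machine and every polynomial $f$ of degree at most $k$, Appendix A gives

$$
\mathbb E\,\langle f(W)|H(W)|f(W)\rangle\ \ge\ e_k\,\mathbb E\|f(W)\|^2 . \tag{5}
$$

The second estimate passes from polynomials to arbitrary programs. Let $g$ be a standard complex Gaussian vector in $\mathbb C^N$, let $0\le K\le1$ act on $\mathbb C^N\otimes M$, and put $H(g)=\langle g|K|g\rangle$. Suppose that $\mathbb E\langle f|H|f\rangle\ge\mu\,\mathbb E\|f\|^2$ for all polynomials of degree at most $k$, with $\mu>0$. Appendix B shows that for every family of states $\pi(g)$ and every $0<\delta<1$,

$$
\mathbb E\operatorname{Tr}[\pi(g)H(g)]\ \ge\ (1-\delta)\,\mu\left(1-D\Big[\frac{4(k+1)}{\delta^2\mu}\Big]^{k+1}\right). \tag{6}
$$

The third estimate connects the Gaussian and Haar measures. Write a standard complex Gaussian $d\times r$ matrix in polar form, $G=WR$. Then $W$ is Haar distributed and independent of $R$. For a polynomial $f$ of degree $p$, Appendix C gives

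$$
\mathbb E\big[\|G-\sqrt d\,W\|_2^2\,\|f(G)\|^2\big]\le r^2\Big(1+\frac{p(p+1)}d\Big)\mathbb E\|f(G)\|^2 , \tag{7}
$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

To combine them, assume that $d\ge k(k+1)$ and that $\nu:=r/\sqrt{de_k}\le\delta/5$. Let $f$ have degree at most $k$, with $\mathbb E\|f(G)\|^2=1$. For fixed $R$, the function $f(WR)$ is a polynomial in $W$, so (5) applies to it. By (2), $\langle f|H(G)|f\rangle=\|K^{1/2}(g\otimes f)\|^2$. The triangle inequality in $L^2$ and (7) therefore give

$$
\big(\mathbb E\langle f|H(G)|f\rangle\big)^{1/2}\ge\sqrt{de_k}-\sqrt2\,r .
$$

Hence (6) holds with $\mu=de_k(1-\sqrt2\nu)^2\ge de_k/2$.

Put $\eta=D[8(k+1)/(\delta^2de_k)]^{k+1}$. We may assume $\eta<1$, since the bound below is otherwise trivial. For any teacher, the same triangle inequality and (7) with $p=0$ give

$$
\sqrt{dP_{err}}\ \ge\ \big(\mathbb E\operatorname{Tr}[\pi(W)H(G)]\big)^{1/2}-r\ \ge\ \sqrt{(1-\delta)(1-\eta)\mu}-r .
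$$

Since $(1+\sqrt2)\nu\le\delta/2$, we get $\sqrt{P_{err}/e_k}\ge\sqrt{(1-\delta)(1-\eta)}-\delta/2$. This implies $P_{err}/e_k\ge1-2\delta-\eta$, and we have proved the following.

**Result 1.** *If $0<\delta<1$, $d\ge k(k+1)$ and $\delta^2de_k\ge25r^2$, then*

$$
P_{min}(d,D)\ \ge\ e_k\left(1-2\delta-D\Big[\frac{8(k+1)}{\delta^2de_k}\Big]^{k+1}\right). \tag{8}
$$

*Together with (4), this gives, for fixed templates and fixed $k$,*

$$
\lim_{d\to\infty}P_{min}(d,D)=e_k\qquad\text{whenever } (rd)^k\le D=o(d^{k+1}). \tag{9}
$$

### A. Scenario i): Pure states at fixed overlap

As in Ref. [6], take two equally likely pure templates with $|\langle\psi_1|\psi_2\rangle|=\sin\frac\theta2$, where $0\le\theta<\pi$. The error of any strategy depends on the templates only through $\sigma_1-\sigma_2$. In a suitable basis this operator is $\frac12\cos\frac\theta2\,\mathrm{diag}(1,-1)$. Therefore

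$$
P_{min}(d,D)=P_H+\cos\tfrac\theta2\;P^\perp_{min}(d,D), \tag{10}
$$

where $P^\perp_{min}$ refers to the orthogonal templates $|{\uparrow}\rangle,|{\downarrow}\rangle$. We call their frame-free error $\epsilon_k$, and now compute it.

For an invariant POVM the error is $\langle\chi|H(1)|\chi\rangle$, and $H(1)$ commutes with the spin component $J_z$ of the $k$ qubits. So $\chi$ can be taken to have a definite value $m$ of $J_z$, with $m\ge0$ by symmetry. We write

$$
|\chi\rangle=\sum_{j=m}^{k/2}\sqrt{(2j+1)x_j}\;|j,m\rangle|\xi_j\rangle,\qquad x_j\ge0,\qquad \sum_j(2j+1)x_j=1 . \tag{11}
$$

Here the $\xi_j$ are unit vectors of the multiplicity spaces, ancilla included. We set $x_{m-1}=x_{k/2+1}=0$.

Now couple the test qubit to $\chi$ and average over rotations. The sector of total spin $l-\frac12$ receives contributions from $j=l-1$ and $j=l$. In it, the two hypotheses give a maximally mixed spin state times $|u_\pm\rangle\langle u_\pm|$, where the Clebsch–Gordan coefficients yield

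$$
u_\pm=\Big(\sqrt{(l\pm m)x_{l-1}},\ \mp\sqrt{(l\mp m)x_l}\Big).
$$

The trace norm of $|u_+\rangle\langle u_+|-|u_-\rangle\langle u_-|$ is $[(\|u_+\|^2+\|u_-\|^2)^2-4\langle u_+|u_-\rangle^2]^{1/2}$. Helstrom's formula then gives

$$
1-2\epsilon_k=\max_{m,\,x}\ \sum_{l=m}^{k/2+1}\sqrt{4l^2x_{l-1}x_l+m^2(x_{l-1}-x_l)^2}. \tag{12}
$$

The maximum runs over $m\in\{\frac k2,\frac k2-1,\dots\}$ with $m\ge0$, and over $x$ as in (11). For example, $\epsilon_1=1/4$ and $\epsilon_2=1/6$. The vectors $\xi_j$ do not appear in (12), so no ancilla is needed and $D=d^k$ suffices.

Appendix D shows that

$$
\epsilon_k=\frac{\zeta^2+o(1)}{k^2}\qquad(k\to\infty), \tag{13}
$$

where $\zeta=2.4048\ldots$ is the first zero of the Bessel function $J_0$.

We can also let the error vanish as $d$ grows. Let $D_\varepsilon$ be the least $D$ with $P^\perp_{min}(d,D)\le\varepsilon$, and suppose that $\varepsilon\to0$ and $d\varepsilon^{3/2}\to\infty$. Taking the first $k$ with $\epsilon_k\le\varepsilon$ gives $D_\varepsilon\le d^k$.

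Conversely, fix $\delta<1/3$ and take the last $k$ with $(1-3\delta)\epsilon_k\ge\varepsilon$. Then $k\sim\zeta\sqrt{(1-3\delta)/\varepsilon}$, and the hypotheses of (8) eventually hold. That inequality forces

$$
D_\varepsilon\ge\delta\Big[\frac{\delta^2d\epsilon_k}{8(k+1)}\Big]^{k+1}.
$$

Since $\delta$ is arbitrary, we obtain the following.

**Result 2.** *For two equally likely pure templates of overlap $\sin\frac\theta2<1$, fixed $k$, and $d^k\le D=o(d^{k+1})$,*

$$
\lim_{d\to\infty}P_{min}(d,D)=P_H+\epsilon_k\cos\tfrac\theta2 , \tag{14}
$$

*with $\epsilon_k$ given by (12). If $\varepsilon\to0$ and $d\varepsilon^{3/2}\to\infty$, the least memory achieving excess error $\varepsilon\cos\frac\theta2$ satisfies*

$$
\frac{\zeta-o(1)}{\sqrt\varepsilon}\,\log(d\varepsilon^{3/2})\ \le\ \log D_\varepsilon\ \le\ \frac{\zeta+o(1)}{\sqrt\varepsilon}\,\log d . \tag{15}
$$

The two sides of (15) agree to leading order when $\varepsilon=d^{-o(1)}$. They agree up to a constant factor when $\varepsilon\ge d^{-c}$ for a fixed $c<2/3$.

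### B. Scenario ii): Mixed states spanning $r$ dimensions

For the upper bound we use Theorem 2 of Yang, Renner and Chiribella [9]. For $k\ge2r(r-1)$ it provides a probe state of the form (3) and a measurement that estimates an unknown unitary $U$ on $\mathbb C^r$. The channel that applies the estimate $\hat U$ is close to the channel that applies $U$: half their diamond distance is at most

$$
2\Big[\frac{\pi(r-1)^2(3r-2)}{rk}\Big]^2\le\gamma:=\frac{18\pi^2r^4}{k^2}.
$$

In particular, $\mathbb E|\operatorname{Tr}\hat U^\dagger U|^2/r^2\ge1-\gamma$.

For $d=r$, let the teacher encode $U=WV$, where $V$ is a uniformly random Weyl operator recorded in the ancilla. Purifying this choice keeps the form (3). The machine applies $V\hat U^\dagger$ to $X$. Averaged over $W$ and $V$, the net effect on $\sigma_y$ is a Weyl channel in which the identity has weight at least $1-\gamma$. The machine then performs the optimal measurement for the $\sigma_y$. Hence, for any templates,

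$$
e_k\le P_H+18\pi^2r^4/k^2 . \tag{16}
$$

For $1\le k<2r(r-1)$ this inequality is trivial.

For the lower bound let $r$ be even, and take $\sigma_{1,2}=(1\pm Z)/2r$ with $Z$ a traceless diagonal matrix of signs. Then $P_H=0$. We use a conservation-law argument in the spirit of the Wigner–Araki–Yanase theorem [15].

Fix $\chi$, let $e$ be its optimal error, and let $Y=\Pi_1-\Pi_2$ be the Helstrom observable for the two averaged states. We can take $Y$ unitary and invariant. Introduce a reference $X'$, in the maximally entangled state $\Phi$ with $X$, and set $u=\Phi\otimes\chi$ and $v=Z_{X'}u$. Then $\langle v|Y|u\rangle=1-2e$.

Label $X$ by $s=0$ and the program systems by $s=1,\dots,k$. Define the positive operators

$$
\Omega_s=\sum_{i,j}|i\rangle\langle j|_{X'}\otimes|i\rangle\langle j|_s,\qquad L_0=\sum_{s=1}^k\Omega_s,\qquad L=L_0+\Omega_0 .
$$

With $z=16(r+k/r)$, put $F=z(z+L)^{-1}$ and $F_0=z(z+L_0)^{-1}$. The operator $Y$ commutes with the generators $\sum_{s=0}^k|i\rangle\langle j|_s$, and therefore with $F$. Thus $F$ has the same expectation in $u$ and in $Yu$. As $0\le F\le1$, the trace distance between $Yu$ and $v$ gives

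$$
\langle v|F|v\rangle-\langle u|F|u\rangle\le\sqrt{1-(1-2e)^2}\le2\sqrt e . \tag{17}
$$

We now bound the same difference from below. We have $\Omega_0u=ru$, $\Omega_0v=0$ and $\|\Omega_0\|=r$. Both $u$ and $v$ reduce to $\frac1r1_{X'}\otimes|\chi\rangle\langle\chi|$ when $X$ is traced out. So $F_0$ has the same expectation in both, and the expectations of $L_0$ and $L$ are at most $z/16$.

Since $(1-F)^2\le L/z$ and $(1-F_0)^2\le L_0/z$, each of $F,F_0$ moves each of $u,v$ by at most $1/4$ in norm. The resolvent identity $F_0-F=F\Omega_0F_0/z$ now yields

$$
\langle v|F|v\rangle-\langle u|F|u\rangle=\frac{\langle u|F\Omega_0F_0|u\rangle-\langle v|F\Omega_0F_0|v\rangle}{z}\ge\frac rz\Big(\frac12-\frac1{16}\Big).
$$

Comparison with (17) shows that

$$
e_k\ge\Big[\frac{r^2}{74(k+r^2)}\Big]^2 . \tag{18}
$$

Suppose that $\varepsilon\le10^{-5}$ and $d\ge(r/\varepsilon)^4$, and take $k=\lfloor r^2/(300\sqrt\varepsilon)\rfloor$. Then $e_k\ge4\varepsilon$, and (8) applies with $\delta=1/4$. An error of at most $\varepsilon$ therefore requires

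$$
D\ge\frac14\Big[\frac{d\varepsilon}{32(k+1)}\Big]^{k+1}\ge d^{(k+1)/2}.
$$

In the other direction, (4) and (16) give excess error at most $\varepsilon$ with $k\le14r^2/\sqrt\varepsilon$ and $D=(rd)^k\le d^{5k/4}$.

**Result 3.** *Let $r$ be even, $\varepsilon\le10^{-5}$ and $d\ge(r/\varepsilon)^4$. Every set of templates on $\mathbb C^r$ can be taught with excess error at most $\varepsilon$ using*

$$
\log D\le18\,r^2\varepsilon^{-1/2}\log d .
$$

*Two equally likely states, maximally mixed on orthogonal subspaces of dimension $r/2$, require*

$$
\log D\ge\tfrac1{600}\,r^2\varepsilon^{-1/2}\log d .
$$

For odd $r\ge3$ the upper bound is unchanged, and the lower bound can be applied with $r-1$.

### C. Scenario iii): Pure states with separate teachers

Now let $\psi_1,\psi_2$ be independent Haar-random vectors, equally likely to be the state of $X$. One teacher prepares $\pi_A(\psi_1)$ in a register $A$, and another prepares $\pi_B(\psi_2)$ in a register $B$. We fix integers $n_A,n_B\ge0$ and assume $D_A=o(d^{n_A+1})$ and $D_B=o(d^{n_B+1})$.

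A teacher enters the problem only through the joint state $\tau=\mathbb E\,|\psi\rangle\langle\psi|\otimes\pi(\psi)$. The optimal machine has error $\frac12-\frac14\|\Theta\|_1$, where

$$
\Theta=\tau_A\otimes\operatorname{Tr}_X\tau_B-\operatorname{Tr}_X\tau_A\otimes\tau_B . \tag{19}
$$

We approximate $\tau$ by simpler operators. Let $V:\mathrm{Sym}^p(\mathbb C^d)\to M$ be a linear map such that $\omega=V^\dagger V$ has unit trace, and extend it by zero to $(\mathbb C^d)^{\otimes p}$. Let $S$ be the sum of the $p$ swaps between $X$ and these qudits, and put

$$
\tau_V=\tfrac1d(1\otimes V)(1+S)(1\otimes V^\dagger).
$$

Call $V$ *$n$-admissible* if $p\le n$ and the $t$-qudit marginals of $\omega$ obey $\|\omega^{(t)}\|\le C_n/\sqrt d$ for $1\le t\le p$. Here $C_n\ge1$ is a suitable constant. Appendix E shows that, uniformly over teachers with $D=o(d^{n+1})$,

$$
\mathrm{dist}_1\big(\tau,\ \mathrm{conv}\{\tau_V:V\text{ is }n\text{-admissible}\}\big)\to0 , \tag{20}
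$$

where the distance is in trace norm.

Since (19) is bilinear, it suffices to bound $\|\Theta\|_1$ for admissible $V_A,V_B$ of degrees $p_A\le n_A$ and $p_B\le n_B$. We use $\operatorname{Tr}_X\tau_V=(1+p/d)VV^\dagger$ and split $S_A-S_B$ into its positive and negative parts. This gives

$$
\|\Theta\|_1\le\operatorname{Tr}\Big[\Big(\frac{1_X}d\otimes\omega_A\otimes\omega_B\Big)|S_A-S_B|\Big]+O(1/d). \tag{21}
$$

The absolute value can be taken in the group algebra of $S_{p_A+p_B+1}$. Thus $|S_A-S_B|$ is a linear combination of permutations, with coefficients independent of $d$. The expectation of a permutation in (21) falls into one of three cases:

- *a)* If it moves $X$, the modulus is at most $1/d$, because its partial trace over $X$ is again a permutation.
- *b)* If it fixes $X$ and sends $t\ge1$ qudits from $A$ to $B$, the expectation is $\operatorname{Tr}[\omega_A^{(t)}\omega_B^{(t)}]=O(d^{-1/2})$.
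- *c)* If it lies in $S_{p_A}\times S_{p_B}$, the expectation is $1$.

Hence the right side of (21) is $\kappa(p_A,p_B)+O(d^{-1/2})$, where $\kappa$ is the sum of the coefficients in case *c)*. This number does not depend on $V_A$ or $V_B$.

Sending $p$ copies corresponds to $\tau=\tau_V/(1+p/d)$, with $V$ proportional to the identity on the symmetric subspace. This $V$ is admissible. For such maps $1\otimes V_A\otimes V_B$ is proportional to a projector commuting with $S_A-S_B$, so (21) is an equality up to $O(1/d)$. Thus $\frac12-\frac14\kappa(p_A,p_B)$ is the limiting optimal error with $p_A$ and $p_B$ copies. Since copies can be discarded, $\kappa(p_A,p_B)\le\kappa(n_A,n_B)$.

Two values can be identified at once. If $n_B=0$ and $n_A=n$, then $S_A$ has eigenvalues $n$ and $-1$ on $\mathbb C^d\otimes\mathrm{Sym}^n$. Their limiting weights are $\frac1{n+1}$ and $\frac n{n+1}$, so $\kappa(n,0)=\frac{2n}{n+1}$.

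If $n_A=n_B=n$, note that Gram–Schmidt turns the independent pair into a Haar-random orthogonal pair, at a mean distance $O(d^{-1/2})$. The limiting error is therefore the $d$-independent value $P^{(n)}_{err,min}$ of Ref. [6] at $\theta=0$.

**Result 4.** *Let two equally likely, independent Haar-random pure templates be encoded by separate teachers, with $D_A=o(d^{n_A+1})$, $D_B=o(d^{n_B+1})$ and $n_A,n_B$ fixed. As $d\to\infty$, the error is at least the optimal error for $n_A$ and $n_B$ copies, up to $o(1)$. In particular,*

$$
\liminf_{d\to\infty}P_{err}\ \ge\ 
\begin{cases}
P^{(n)}_{err,min}\big|_{\theta=0}, & n_A=n_B=n,\\[4pt]
\dfrac1{2(n+1)}, & n_A=n,\ n_B=0,
\end{cases} \tag{22}
$$

*and copies attain both bounds.*

### D. Comparison between optimal teachers

The machine of scenario i) does not depend on $\theta$. Averaging (10) over the overlap therefore solves the single-teacher problem for independent Haar-random templates as well. For that prior we can compare three ways of filling two registers of $n$ qudits each, taking $d\to\infty$ first and then $n$ large.

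| Content of the registers | Optimal error |
|---|---|
| $n$ copies of each template [6] | $\sim 1/(4n)$ |
| Arbitrary states, one teacher per template | the same as for copies, for every $n$ |
| Arbitrary state, one teacher for both | $\epsilon_{2n}\sim\zeta^2/(4n^2)$ |

The quadratic gain thus requires a teacher who knows both templates. It does not require a shared frame, since the optimal program is of the form (3).

## IV. Application to programmable reflections

Suppose a processor implements $1-2|\psi\rangle\langle\psi|$ for every $\psi\in\mathbb C^d$, from an arbitrary program of dimension $D$, with error $\varepsilon$ in half the diamond norm. We turn it into a machine for scenario iii) with $n_B=0$.

Load the program for $\psi_1$. Prepare a control qubit in $|+\rangle$ and an auxiliary qudit in a fixed state. Use controlled swaps to pass either $X$ or the auxiliary qudit through the processor, and then measure the control in the basis $|\pm\rangle$.

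The ideal reflection reverses the sign of $\psi_1$. It moves both the auxiliary state and $\psi_2$ by $O(d^{-1/2})$ on average. So the machine has error at most $\varepsilon+o(1)$. By (22), any fixed $\varepsilon<\frac1{2(n+1)}$ then forces $D=\Omega(d^{n+1})$.

Conversely, Theorem 2.8 of Ref. [10] achieves diamond distance $8(n+2)/(n^2+4n+8)$ with $n>1$ copies of $\psi$. For fixed $0<\varepsilon\le1/4$ and $d\to\infty$, the smallest program therefore satisfies

$$
\Big(\frac1{2\varepsilon}-1-o(1)\Big)\log d\ \le\ \log D\ \le\ \frac4\varepsilon\log d . \tag{23}
$$

In this regime copies are optimal among all programs up to a constant factor. The conjectures of Ref. [10] are not used.

## V. Conclusions

We have determined how far better training data can improve the dimension-independent result of Ref. [6] when the dimension is large. For fixed templates with random orientation, the best teacher with $(rd)^k\le D=o(d^{k+1})$ is asymptotically equivalent to a frame-free program of degree $k$. For two pure templates the excess error then falls from order $1/n$ to order $1/n^2$. For independent random templates with separate teachers, it cannot be lowered at all.

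Two cases are not settled. The lower bound in (15) is empty for $\varepsilon\lesssim d^{-2/3}$, so it does not describe the crossover to the fixed-dimension regime. Result 4 uses the independence of the two templates, and we do not know whether separate teachers can beat copies when the overlap is prescribed.

## Appendix

We use the standard Fock representation of a complex Gaussian vector $g\in\mathbb C^N$. The space $L^2$ is the tensor product of two bosonic Fock spaces, with annihilation operators $a_i$ and $b_i$. The vacuum is the constant function, and multiplication by $g_i$ is $a_i^\dagger+b_i$.

The sector $(p,q)$, with $p$ quanta of the first kind and $q$ of the second, is a finite-dimensional space of polynomials in $g$ and $\bar g$. The sector $(p,0)$ consists of the polynomials of degree $p$ in our sense. All sectors are tensored with $M$.

### A. Derivation of Eq. (5)

First let $d=r$. Write $f(U)=B|U^{\otimes p}\rangle\!\rangle$, where $|\cdot\rangle\!\rangle$ denotes vectorization, and normalize so that $\mathbb E\|f\|^2=1$. Put

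$$
B_V=B(V^{\otimes p}\otimes1),\qquad \Gamma=\int dV\,B_V^\dagger B_V,\qquad |\chi\rangle=\Gamma^{1/2}|1\rangle\!\rangle .
$$

Then $\chi$ is a unit vector. Since $\Gamma$ commutes with $U^{\otimes p}\otimes1$, the program (3) equals $\Gamma^{1/2}|U^{\otimes p}\rangle\!\rangle$.

The operators $B_V\Gamma^{-1/2}$ define an instrument on the support of $\Gamma$. On outcome $V$ it leaves the unnormalized state $f(VU)$. Let the machine apply this instrument, rotate $X$ by $V$, and measure $\{\Pi_y\}$. Its error is

$$
\int dV\,\langle f(VU)|H(VU)|f(VU)\rangle=\mathbb E\langle f|H|f\rangle .
$$

By definition this is at least $e_p$, and $e_p\ge e_k$.

For $d>r$, write $W=W_0U$ with $W_0$ a Haar isometry and $U$ an independent Haar unitary on $\mathbb C^r$. Condition on $W_0$, compress the POVM to its range, and apply the case $d=r$.

### B. Derivation of Eq. (6)

The argument is a decay estimate of Combes–Thomas type [16], in which the number of quanta plays the role of distance.

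Multiplication by $H(g)$ is the operator $T^\dagger T$, where $Tf=K^{1/2}(g\otimes f)$. We split $T=T_++T_-$, with

$$
T_+=K^{1/2}\sum_i|i\rangle\otimes a_i^\dagger,\qquad T_-=K^{1/2}\sum_i|i\rangle\otimes b_i .
$$

On the sector $(p,q)$ we have $T_-^\dagger T_-\le q$. On $(p,0)$ we have $T=T_+$, so the hypothesis gives $T_+^\dagger T_+\ge\mu$ for $p\le k$. The same inequality holds on $(p,q)$, because $T_+$ does not act on the second Fock space.

Let $\mathcal P_p$ project on the sector $(p,p)$. The operator $H$ maps this sector into those with $p-1$, $p$ and $p+1$ quanta of each kind. Its blocks are

$$
A_p=\mathcal P_pH\mathcal P_p=(T_+^\dagger T_++T_-^\dagger T_-)\mathcal P_p,\qquad B_p=\mathcal P_{p+1}H\mathcal P_p=T_-^\dagger T_+\mathcal P_p .
$$

For $p\le k$ it follows that, on the range of $\mathcal P_p$,

$$
A_p\ge\mu,\qquad B_p^\dagger B_p\le(p+1)A_p . \tag{24}
$$

Let $Q(g)$ be the spectral projector of $H(g)$ on $[0,(1-\delta)\mu]$, and let $Q$ be multiplication by $Q(g)$. Then $\|HQ\|\le(1-\delta)\mu$, and

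$$
A_p\mathcal P_pQ=(\mathcal P_pQ)(HQ)-B_p^\dagger\mathcal P_{p+1}Q-B_{p-1}\mathcal P_{p-1}Q , \tag{25}
$$

where the last term is absent for $p=0$. No domain problem arises, since each $\mathcal P_p$ has finite rank and its range lies in the domain of $H$.

Set $z_p=\mu^{-1/2}\|A_p^{1/2}\mathcal P_pQ\|$ for $0\le p\le k$, together with $z_{-1}=0$ and $z_{k+1}=1$. Then $\|\mathcal P_pQ\|\le z_p$ for $0\le p\le k+1$. Multiplying (25) by $\mu^{-1/2}A_p^{-1/2}$ and using (24), we obtain

$$
z_p\le(1-\delta)z_p+\sqrt{\frac{p+1}\mu}\,z_{p+1}+\sqrt{\frac p\mu}\,z_{p-1}.
$$

Thus $z_p\le t(z_{p+1}+z_{p-1})$ with $t=\delta^{-1}\sqrt{(k+1)/\mu}$.

If $t>1/2$, Eq. (6) is trivial. Otherwise $z_p\le2tz_{p+1}$ follows by induction on $p$. Indeed, $z_{p-1}\le2tz_p$ implies $(1-2t^2)z_p\le tz_{p+1}$, and $1-2t^2\ge1/2$. Consequently

$$
\|\mathbb E\,Q(g)\|=\|\mathcal P_0Q\|^2\le z_0^2\le(4t^2)^{k+1}.
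$$

Finally, $H(g)\ge(1-\delta)\mu\,(1-Q(g))$ and $\mathbb E\operatorname{Tr}[\pi Q]\le\operatorname{Tr}\mathbb EQ\le D\|\mathbb EQ\|$. These two inequalities give (6).

### C. Derivation of Eq. (7)

For $x\ge0$ we have $|x-\sqrt d|\le|x^2-d|/\sqrt d$. Applied to the eigenvalues of $R$, this gives

$$
\|G-\sqrt d\,W\|_2^2=\|R-\sqrt d\|_2^2\le\|G^\dagger G-d\|_2^2/d .
$$

For a unit vector $f$ in the sector $(p,0)$,

$$
(G^\dagger G-d)_{\alpha\beta}\,f=\sum_{i=1}^d a^\dagger_{i\beta}a_{i\alpha}f+\sum_{i=1}^d b^\dagger_{i\alpha}a^\dagger_{i\beta}f .
$$

The two terms lie in orthogonal sectors. The first has squared norm at most $p^2$. The second has squared norm $\sum_i\|a_{i\beta}^\dagger f\|^2\le d+p$. Summing over the $r^2$ entries proves (7).

### D. Derivation of Eq. (13)

For even $k$, choose $m=0$ in (12) and put $c_j=\sqrt{(2j+1)x_j}$. The sum becomes $\sum_l2l\,c_{l-1}c_l/\sqrt{4l^2-1}$, which is the quadratic form of the Jacobi matrix of the Legendre polynomials. The same form arises in the transmission of a direction with spins [17], [18].

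Its maximum is the largest zero $\cos\vartheta$ of the Legendre polynomial of degree $k/2+1$. This zero satisfies $\vartheta\sim2\zeta/k$ [19, Theorem 8.1.2]. Hence $\epsilon_k\le\sin^2(\vartheta/2)\sim\zeta^2/k^2$. Odd $k$ follows by monotonicity.

The lower bound must hold for every $m$. Put $s_l=x_{l-1}+x_l$ and $\Delta_l=x_{l-1}-x_l$. The normalization in (11) reads $\sum_l ls_l=1$, so at the maximizer of (12),

$$
2\epsilon_k=\sum_l\Big[ls_l-\sqrt{l^2s_l^2-(l^2-m^2)\Delta_l^2}\Big].
$$

Fix $0<\zeta'<\zeta$, and define

$$
\Lambda=\frac{k+2}{2\zeta'},\qquad y_l=\frac{\sqrt{l^2-m^2}}{\Lambda}\in[0,\zeta'],\qquad h=\frac{J_1}{J_0}.
$$

When $ls_l>0$, the $l$-th bracket is at least

$$
\frac{(l^2-m^2)\Delta_l^2}{2ls_l}\ \ge\ y_lh(y_l)\Delta_l-\frac{l\,h(y_l)^2}{2\Lambda^2}\,s_l ,
$$

by the arithmetic–geometric mean inequality. When $ls_l=0$, both the bracket and the last expression vanish. After summing over $l$, the coefficient of $x_j$ is

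$$
y_{j+1}h(y_{j+1})-y_jh(y_j)-\frac{(j+1)h(y_{j+1})^2+j\,h(y_j)^2}{2\Lambda^2}. \tag{26}
$$

The Bessel identities give $(yh)'=y(1+h^2)$. The first two terms of (26) therefore add up to $(2j+1)(1+h(y^*)^2)/2\Lambda^2$ for some $y^*\in[y_j,y_{j+1}]$.

This interval has length at most $\sqrt{k+1}/\Lambda$, which tends to zero, and $h^2$ is uniformly continuous on $[0,\zeta']$. So (26) is at least $(1-o(1))(2j+1)/2\Lambda^2$, uniformly in $j$ and $m$. It follows that $\epsilon_k\ge(1-o(1))\zeta'^2/(k+2)^2$. Letting $\zeta'\to\zeta$ completes the proof.

### E. Derivation of Eq. (20)

We use duality. It suffices to find, for each Hermitian $Y$ on $XM$ with $\|Y\|\le1$, an admissible $V$ such that $\operatorname{Tr}Y(\tau_V-\tau)\le o(1)$. The bound must be uniform in $Y$ and in the teacher.

Put $K=(2+Y)/3$, so that $\frac13\le K\le1$. Since $\operatorname{Tr}\tau_V=1+p/d$, it is enough to prove the same inequality with $K$ in place of $Y$.

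Take $N=d$ in Appendix B. Every normalized polynomial of degree $p$ has the form $f(g)=Vg^{\otimes p}/\sqrt{p!}$ with $\operatorname{Tr}V^\dagger V=1$. Wick's formula gives $\mathbb E\,|g\rangle\langle g|\otimes|f\rangle\langle f|=d\,\tau_V$. Hence

$$
d\operatorname{Tr}K\tau_V=\langle f,\mathcal Af\rangle,\qquad \mathcal A=T_+^\dagger T_+=\sum_{i,j}a_iK_{ij}a_j^\dagger .
$$

Let $d\lambda_p$ be the least eigenvalue of $\mathcal A$ on the sector $(p,0)$, and let $\lambda=\min_{p\le n}\lambda_p$. Then $\frac13\le\lambda\le1$.

The length and direction of $g$ are independent, so $d\operatorname{Tr}K\tau=\mathbb E\operatorname{Tr}[\pi(g/\|g\|)H(g)]$. Apply (6) with $k=n$ and $\mu=d\lambda$, and let $\delta\to0$ slowly. Since $D=o(d^{n+1})$, we get

$$
\operatorname{Tr}K\tau\ge\lambda-o(1). \tag{27}
$$

Now choose $p\le n$ to minimize $\lambda_p+pd^{-1/4}$. Let $f$ be a unit eigenvector in the sector $(p,0)$ with eigenvalue $d\lambda_p$, and let $V$ be the associated map. Then

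$$
\operatorname{Tr}K\tau_V=\lambda_p\le\lambda+nd^{-1/4},\qquad \lambda_{p-t}\ge\lambda_p+td^{-1/4}\quad(1\le t\le p). \tag{28}
$$

The first inequality and (27) give the required comparison. It remains to show that $V$ is admissible.

For a unit vector $\phi\in\mathrm{Sym}^t(\mathbb C^d)$, let $a(\phi)=\sum\bar\phi_{i_1\dots i_t}a_{i_1}\cdots a_{i_t}$. Let $\phi_j$ be the tensor obtained by fixing the first index to $j$, so that $\sum_j\|\phi_j\|^2=1$. Then

$$
(\mathcal A-d\lambda_p)\,a(\phi)f=-[a(\phi),\mathcal A]f=-t\sum_{i,j}a_iK_{ij}\,a(\phi_j)f .
$$

On the sectors involved, the row $(a_1,\dots,a_d)$ has norm at most $\sqrt{d+n}$. Also $\sum_j\|a(\phi_j)f\|^2\le n^{t-1}$. The right side therefore has norm at most $t\sqrt{(d+n)n^{t-1}}$.

The vector $a(\phi)f$ has degree $p-t$. By (28), the left side has norm at least $td^{3/4}\|a(\phi)f\|$. Comparing the two bounds gives $\|a(\phi)f\|^2\le C_n/\sqrt d$.

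As a vector of $\mathrm{Sym}^p\otimes M$, the polynomial $f$ has reduced state $\omega^T$ on the first factor. Therefore

$$
\|a(\phi)f\|^2=\frac{p!}{(p-t)!}\,\langle\phi|(\omega^{(t)})^T|\phi\rangle .
$$

Maximizing over $\phi$ gives $\|\omega^{(t)}\|\le C_n/\sqrt d$, so $V$ is admissible.
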